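# A Short Proof of the Online Monge Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $h(n)=\min_{1\le j\le n}a(n,j)$ for $1\le n\le N$, where $a(n,j)-a(n-1,j)=c_n+\delta_j\beta_n$ with $\beta_n\ge 0$ and $\delta_j$ nonincreasing. A theorem of Bar-Noy, Golin and Zhang states that the $h(n)$ can be computed online in $O(1)$ amortized and $O(\log N)$ worst-case time each. We give a short proof. It uses a queue whose tests are read off two consecutive rows, so the hidden parameters are never reconstructed and equal $\delta_j$ need no separate case.

The amortized bound holds for every instance. So does the worst-case bound, if the algorithm may compute ahead of its output. If instead row $n$ is withheld until $h(n-1)$ has been output, the worst-case bound holds when the $\beta_n$ are known to be positive or the $\delta_j$ are given. We show that in this stricter model it is false without some such condition.

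**Keywords** Dynamic programming · Monge property · Online algorithms

## 1 Introduction

Consider the recurrence

$$h(n)=\min_{1\le j\le n}a(n,j),\qquad 1\le n\le N, \tag{1}$$

in which the entries $a(n,j)$ of *row* $n$ may depend on $h(1),\dots,h(n-1)$. Direct evaluation takes $\Theta(N^2)$ time. Bar-Noy, Golin and Zhang [3] identified a condition under which linear time suffices, even when the rows arrive one at a time. Our purpose is to prove their theorem more simply.

We first fix the model and state the results. Section 2 discusses earlier work and what has been simplified. Section 3 contains the algorithm and its analysis. Section 4 treats vanishing $\beta_n$, and Sect. 5 closes with a question that we leave untouched.

### 1.1 The Online Model

The algorithm is not told $N$, and it accesses $a$ by evaluating entries. An available entry, an arithmetic operation, a comparison and an array access each cost $O(1)$. *Step* $n$ is the period between the outputs of $h(n-1)$ and $h(n)$. The amortized time is $O(1)$ if the first $n$ steps take $O(n)$ time for every $n$.

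The hypothesis in [3, Theorem 4] is that row $n$ is available once $h(1),\dots,h(n-1)$ are known. This can be read in two ways.

- In the *strict model*, row $n$ becomes available only when these values have been output.
- In the *work-ahead model*, it is enough that the algorithm has computed them.

An algorithm for the strict model also runs in the work-ahead model.

### 1.2 The Results

**Definition 1** ([3]) The array $a$ has the *online Monge property* if there are reals $c_n$, $\beta_n\ge0$ and $\delta_1\ge\dots\ge\delta_{N-1}$ such that

$$a(n,j)-a(n-1,j)=c_n+\delta_j\beta_n,\qquad 1\le j<n\le N. \tag{2}$$

These numbers need only exist. The algorithm is not given them unless we say so.

**Theorem 2** *If $a$ has the online Monge property, then $h(1),\dots,h(N)$ can be computed in order within the following bounds.*

(a) *In the strict model, $O(1)$ amortized and $O(\log N)$ worst-case time per step, provided that either $\beta_n>0$ is promised for all $n\ge4$, or each $\delta_j$ can be evaluated in $O(1)$ time after step $j$.*

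(b) *In the strict model, with no further assumption, $O(1)$ amortized time per step.*

(c) *In the work-ahead model, with no further assumption, $O(1)$ worst-case time per step.*

Theorem 4 of [3] asserts both bounds of (a) without the proviso. In the work-ahead model, that statement follows in full from (c). In the strict model its amortized bound is (b), but its worst-case bound needs a correction.

**Proposition 3** *In the strict model, for every $N\ge2$, every deterministic algorithm that is correct on all online Monge arrays evaluates at least $N-1$ entries in a single step on some such array with $N$ rows.*

Part (a) includes every case that the argument of [3] covers. That argument either is given the $\delta_j$ or reconstructs them [3, Lemma 11]. The reconstruction assumes $\delta_2<\delta_1$ and divides by $\beta_4,\beta_5,\dots$. Both applications in [3], medians on a directed line and wireless paging, have explicit $\delta_j$ and so fall under (a).

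## 2 More Background

### 2.1 Earlier Algorithms

For general Monge arrays, (1) is solved in linear time by SMAWK [1] when the entries are available in advance. Larmore and Schieber [8] allow column $j$ to depend on $h(1),\dots,h(j-1)$. Both algorithms read rows beyond the current one.

The queue that we use is classical. Hirschberg and Larmore [7] keep candidates in a queue and discard them at both ends. Albers and Brucker [2] order such a queue by threshold ratios when cost differences have a given product form; theirs is the closest precedent for Sect. 3.2. The geometric version maintains a lower envelope of lines [10] and is widely taught as the *convex hull trick* [9]. Crossing thresholds of column pairs also underlie Ding's recent parallel matrix search [6], and Brewer, Brodal and Wang [5] give worst-case bounds for hulls of explicitly given sorted points.

We also borrow the doubling search of Bentley and Yao [4] and, from [3, Sect. 4.3], the idea of inserting each column one step late.

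### 2.2 What Is Simplified

The convex hull trick needs the slope and intercept of each line, which Definition 1 does not supply. The shortest previous route to the theorem that we know is therefore that of [3]. It maintains an envelope, adds a case for equal slopes, interleaves two searches, and reconstructs $c_n,\beta_n,\delta_j$ inductively after two normalizations.

Our observation is that the queue needs only the order and the signs of its thresholds. These are unaffected by an unknown positive factor, and up to such a factor each threshold is a quotient formed from four entries. This removes the reconstruction. Allowing thresholds $\pm\infty$ removes the case of equal slopes, and one doubling search gives both time bounds. No envelope is needed: the analysis rests on the three elementary facts in Lemma 4. For explicitly given distinct slopes, we claim no novelty for the algorithm itself.

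## 3 The Main Algorithm

This section proves Theorem 2(a).

### 3.1 Timers

For $i<j\le n$, let $g_n(i,j)=a(n,j)-a(n,i)$ be the gap between columns $i$ and $j$. For $i<j<n$, subtracting two instances of (2) gives

$$g_n(i,j)=g_{n-1}(i,j)-\beta_n(\delta_i-\delta_j). \tag{3}$$

For $i<j<n$, define the *timer*

$$t_n(i,j)=\frac{g_n(i,j)}{\delta_i-\delta_j},$$

where $u/0$ means $+\infty$ if $u>0$ and $-\infty$ if $u\le0$. A timer expires when column $j$ catches up with column $i$, and all timers run at the same rate.

**Lemma 4** *Let $i<j<n$.*

1. *$t_n(i,j)\le0$ if and only if $a(n,j)\le a(n,i)$.*
2. *If $n<N$, then $t_{n+1}(i,j)=t_n(i,j)-\beta_{n+1}$.*
3. *If $j<k<n$, then $t_n(i,k)\ge\min\{t_n(i,j),t_n(j,k)\}$.*

*Proof* For every real $x$, whether or not $\delta_i=\delta_j$,

$$t_n(i,j)>x\iff g_n(i,j)>x(\delta_i-\delta_j).$$

Taking $x=0$ gives part 1. Adding the right-hand inequalities for $(i,j)$ and $(j,k)$ gives the one for $(i,k)$, which proves part 3. Part 2 is (3) divided by $\delta_i-\delta_j$; when this is zero, the gap and its infinite timer are both unchanged. □

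If the $\delta_j$ are given, a timer can be computed from its definition. If they are not, but $\beta_n>0$, then (3) yields

$$\frac{t_n(i,j)}{\beta_n}=\frac{g_n(i,j)}{g_{n-1}(i,j)-g_n(i,j)}. \tag{4}$$

In either case, two timers can be compared at step $n$ in $O(1)$ time.

### 3.2 Updating the Queue

The algorithm stores a queue $Z=(z_1<\dots<z_r)$ of columns, initially empty. Step 1 outputs $a(1,1)$. Step $n\ge2$ is as follows.

> **Step $n$.** Run Push$(n-1)$, run Trim, and output $\min\{a(n,z_1),\,a(n,n)\}$.
>
> **Push$(k)$.** While $Z$ ends with two columns $i<j$ such that $t_n(i,j)\ge t_n(j,k)$, delete $j$. Then append $k$.
>
> **Trim.** While $Z$ begins with two columns $i<j$ such that $t_n(i,j)\le0$, delete $i$.

Each test takes $O(1)$ time. The test in Trim compares two entries, by Lemma 4(1). The test in Push compares two timers, and it does not occur before step 4.

**Lemma 5** *Suppose that columns $1,\dots,k$ have been pushed in order, each at a step later than its index, and that the current step is $n$. Then*

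(I1) *$t_n(z_1,z_2)<t_n(z_2,z_3)<\dots<t_n(z_{r-1},z_r)$;*

(I2) *$\min_{z\in Z}a(m,z)=\min_{j\le k}a(m,j)$ for every row $m\ge n$.*

*Moreover, immediately after Trim, $a(n,z_1)=\min_{j\le k}a(n,j)$.*

*Proof* Passing to the next step preserves (I1), by Lemma 4(2). So does deleting at either end, and Push appends only when the new timer exceeds the last one, if there is one.

For (I2), fix $m\ge n$ and regard $k$ as present from the start of Push$(k)$. We check that each deleted column is no better in row $m$ than one that remains. By Lemma 4(2), going from row $n$ to row $m$ lowers all timers by the same nonnegative amount.

- If Trim deletes $i$, then $t_m(i,j)\le0$, so $a(m,j)\le a(m,i)$.
- If Push deletes $j$, then $t_m(i,j)\ge t_m(j,k)$. Hence $t_m(i,j)>0$ or $t_m(j,k)\le0$. That is, $a(m,i)<a(m,j)$ or $a(m,k)\le a(m,j)$.

After Trim, the first timer, if any, is positive. By (I1) all of them are, so row $n$ increases along $Z$. The last assertion now follows from (I2). □

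Taking $k=n-1$ shows that step $n$ outputs $h(n)$.

### 3.3 Running Time

We store $Z$ in an array with an index for each end, so a prefix or suffix can be deleted in $O(1)$ time. Step $n$ uses only the first $n$ cells, and $N$ is not needed.

**Lemma 6** *A Push or Trim that deletes $d$ columns can be performed in $O(\log(d+2))$ time.*

*Proof* Write $t=t_n$. By (I1), the positions $p$ that pass Trim's test $t(z_p,z_{p+1})\le0$ form a prefix.

The positions $p\ge2$ that pass Push's test $t(z_{p-1},z_p)\ge t(z_p,k)$ form a suffix. Indeed, if $p<r$ passes, then Lemma 4(3) and (I1) give

$$\min\{t(z_p,z_{p+1}),\,t(z_{p+1},k)\}\le t(z_p,k)\le t(z_{p-1},z_p)<t(z_p,z_{p+1}).$$

Thus $t(z_{p+1},k)<t(z_p,z_{p+1})$, and $p+1$ passes too.

To find the prefix or suffix, test the 1st, 2nd, 4th, 8th, … position from the relevant end until a test fails or the positions run out. Then bisect the last interval. This takes $O(\log(d+2))$ tests. □

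Since $d<n$, step $n$ takes $O(\log n)$ time. Since $\log(d+2)=O(d+1)$ and each column is deleted at most once, the first $n$ steps take $O(n)$ time. This proves Theorem 2(a).

## 4 Extensions and a Lower Bound

### 4.1 Allowing $\beta_n=0$

We prove Theorem 2(b). At step $n\ge2$, let $s(j)=a(n,j)-a(n-1,j)$ for $j<n$. By (2), $s$ is nonincreasing. Compare its two ends.

- If $s(1)=s(n-1)$, then $s$ is constant. Output $h(n)=\min\{h(n-1)+s(1),\,a(n,n)\}$ and leave $Z$ alone.
- Otherwise $\beta_n>0$, so (4) applies. Push, in order, all columns below $n$ that have not yet been pushed. Run Trim and output $\min\{a(n,z_1),\,a(n,n)\}$.

Lemma 5 uses only $\beta_n\ge0$ and allows delayed pushes, so the output is correct. Each column is still pushed at most once and deleted at most once. Hence the first $n$ steps take $O(n)$ time. □

### 4.2 Working Ahead

Theorem 2(c) follows by the usual buffering argument. For some constant $C$, the algorithm of Sect. 4.1 computes $h(1),\dots,h(n)$ within $Cn$ operations, for every $n$. Let it write its results to a buffer, and run it in rounds of $C$ operations, idling once it has finished. By the end of round $n$ it has computed $h(n)$, which we then output. □

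### 4.3 The Worst Case in the Strict Model

We prove Proposition 3. For $e\in\{0,1\}^{N-1}$, set

$$a(n,j)=2j\quad(j\le n<N),\qquad a(N,j)=-e_j\quad(j<N),\qquad a(N,N)=0.$$

Then (2) holds with $c_n=0$, with $\beta_n=0$ for $n<N$ and $\beta_N=1$, and with the strictly decreasing values $\delta_j=-2j-e_j$.

The first $N-1$ rows do not depend on $e$, whereas $h(N)=-\max_j e_j$. Run the algorithm with $e=0$. If step $N$ fails to evaluate some $a(N,j)$ with $j<N$, then changing $e_j$ to $1$ changes $h(N)$ but not the output. So step $N$ evaluates all $N-1$ of these entries. □

## 5 Open Problems

The online Monge property corresponds to density matrices of rank one, and [3] asks whether the speedup survives at higher rank. We do not address this question. Our proof depends on Lemma 4(2), by which all timers run at a common rate, and this can fail already at rank two.
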